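# Infinitely Many Phase Transitions in Indel-Free Phylogeny Reconstruction from $k$-mer Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-mer method can be given more information by lengthening its words or by cutting the sequences into more blocks. We determine how these trade against each other when the number $N$ of taxa is large. We assume a known time-reversible substitution process without indels, a binary tree with edge lengths in a fixed interval $[f,g]$, and $B$ blocks, each of length at least a fixed power of $BNe^k$. Let $g^*$ be the Kesten–Stigum length. If $g^*/(J+1)\le g<g^*/J$ for an integer $J\ge2$, then recovering the topology is possible precisely when $Bk^{J-1}$ is at least of order $\log N$. The required word length thus changes its order of growth at infinitely many values of $g$. For one block with $k$-mers counted cyclically, it is of order $\log^3N$ at $g=g^*/2$, and beyond this it is a power of $N$ whose exponent we find. The results are information-theoretic.

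## 1. Introduction

Many alignment-free methods replace each sequence by the vector of counts of its $k$-mers, and infer a tree from these vectors. Allman, Rhodes and Sullivant (2017) computed the expected squared distance between two such vectors under a substitution model, and derived a corrected distance from it. For fixed $k$, one pair of vectors estimates that expectation poorly however long the sequences are, so they cut the sequences into $B$ blocks and average. Their method therefore has two parameters, $k$ and $B$, which they explored by simulation on four taxa.

These parameters have different costs. Blocks must be matched across taxa, which is a coarse form of the alignment one set out to avoid. Longer words need no such knowledge. This suggests a question: *how many blocks is a word of length $k$ worth?*

A count vector has exponentially many degrees of freedom, so one might expect the answer to be exponential in $k$. When edges are short, order $\log N$ aligned sites determine a tree on $N$ taxa. One block with $k$ of order $\log\log N$ would then be enough.

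Our main result, stated in Section 2, is that for long indel-free blocks the answer is only polynomial in $k$, with a degree that depends on the edge lengths. Let $g$ bound the edge lengths, and let $J$ be the largest integer for which $Jg$ is below the Kesten–Stigum length $g^*$. If $J\ge2$, a word of length $k$ is worth about $k^{J-1}$ blocks. If $g>g^*/2$ and words are counted cyclically, then with $o(\log N)$ blocks the words must have length polynomial in $N$.

Section 3 gives the reason. The counts are statistically equivalent to independent Gaussian processes on the tree, indexed by gapped patterns. About $k^{j-1}$ patterns involve $j$ sites, and their correlations decay at least $j$ times as fast as the slowest correlation of a single site. They retain a signal from deep in the tree only if $jg<g^*$. Sections 4 and 5 turn this into upper and lower bounds. The longer proofs for Sections 3 and 4 are in the Appendices.

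### Comparison to Prior Work on Data Requirements

Fan, Legried and Roch (2022) proved, for the symmetric two-state model, that one block and a fixed $k$ do not permit consistent inference. Daskalakis and Roch (2013) and Ganesh and Zhang (2019) reconstruct large trees from 1-mer counts in blocks, and unlike us they allow indels. Durden and Sullivant (2019) study identifiability from $k$-mer distances under the coalescent. None of these works determines how $k$ must grow with $N$.

For aligned sites, the transition between logarithmic and polynomial sequence length was established by Mossel (2004) and Daskalakis, Mossel and Roch (2011). Roch (2011) extended the logarithmic bound to time-reversible models with discretized edge lengths below $g^*$. Mossel, Roch and Sly (2013) located the transition at $g^*$ for Gaussian models, showing that $O(\log^2N)$ samples suffice below it for balanced trees. Our thresholds $g^*/j$ arise because $k$-mer counts contain a copy of this transition for every $j$.

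Several of our tools are adapted from earlier work. Orthogonal expansion of cyclic word counts goes back to Good (1953), and Huang (2002) gave normal approximations for word counts. Strengthening such an approximation through embedded Bernoulli trials follows Davis and McDonald (1995) and Röllin and Ross (2015). Appendix B uses recursive linear estimates of ancestral states, as do Mossel, Roch and Sly (2013), and compares two trees through their common subtrees, as do Roch and Sly (2017). Obtaining lower bounds by rearranging deep subtrees is an idea from Mossel (2004).

## 2. Word lengths and block numbers for indel-free sequences

Let $Q$ be an irreducible time-reversible rate matrix on $[L]=\{1,\dots,L\}$, $L\ge2$, with stationary distribution $\pi$. Scale it so that the eigenvalues of $-Q$ are
$$0=\lambda_0<\lambda_1=1\le\lambda_2\le\dots\le\lambda_{L-1}.$$
Fix $0<f\le g$, and put
$$g^*=\log\sqrt2,\qquad \gamma=g/g^*.$$
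Let $\mathcal T_N$ be the set of unrooted binary trees with leaf set $[N]$ and all edge lengths in $[f,g]$. Write $d$ for distance in such a tree. Throughout, $N$ is large, and $C$ denotes a constant that depends only on $Q,f,g$ and may change from line to line.

Sequences of $Bn$ i.i.d. sites evolve at stationarity on a tree in $\mathcal T_N$, and are cut into $B$ blocks of length $n$. The *linear* $k$-mer counts of a block use its $n-k+1$ windows of length $k$. The *cyclic* counts treat the block as a circle and use all $n$ windows. We say the blocks are *long* if
$$n\ge (BNe^k)^{C_0},$$
where $C_0=C_0(Q,f,g)$ is the constant of Proposition 3.2. When $k=O(\log N)$ and $B$ is polynomial in $N$, this asks only for polynomial sequence length.

A *method* is any map, possibly randomized, from the $NB$ count vectors to a tree topology. It may depend on $Q,f,g$. Let
$$\mathsf S=\sup_{\text{methods}}\ \inf_{T\in\mathcal T_N}\operatorname{Prob}_T(\text{the method returns the topology of }T).$$

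**Theorem 2.1.** *Suppose $g^*/(J+1)\le g<g^*/J$ for an integer $J\ge2$. For long blocks, with either linear or cyclic counts,*
$$\mathsf S\le \frac{C\,Bk^{J-1}}{\log N},$$
*while $\mathsf S\ge1-C/N$ whenever $Bk^{J-1}\ge C\log N$.*

**Theorem 2.2.** *Suppose the blocks are long and the counts are cyclic.*

*(a) If $g=g^*/2$, both conclusions of Theorem 2.1 hold with $1+k/\log^2N$ in place of $k^{J-1}$.*

*(b) If $g>g^*/2$, put $\alpha=\min(4\gamma-2,\,2\gamma)$ and fix $\varepsilon>0$. As $N\to\infty$, we have $\mathsf S\to1$ if $k\ge N^{\alpha+\varepsilon}$, and $\mathsf S\to0$ if $k\le N^{\alpha-\varepsilon}$ and $B=o(\log N)$.*

For one long block with cyclic counts, the theorems give the following table. Its middle column converts $g$ to the Jukes–Cantor probability $\frac34(1-e^{-g})$ that a site differs across an edge.

| Bound $g$ on edge lengths | Probability of change | Required $k$ |
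|---|---|---|
| $(g^*,\infty)$ | above .220 | $N^{2\gamma+o(1)}$ |
| $(g^*/2,\ g^*]$ | .119 to .220 | $N^{4\gamma-2+o(1)}$ |
| $g^*/2$ | .119 | $\Theta(\log^3N)$ |
| $[g^*/3,\ g^*/2)$ | .082 to .119 | $\Theta(\log N)$ |
| $[g^*/4,\ g^*/3)$ | .062 to .082 | $\Theta(\log^{1/2}N)$ |
| $[g^*/5,\ g^*/4)$ | .050 to .062 | $\Theta(\log^{1/3}N)$ |
| $\vdots$ | $\vdots$ | $\vdots$ |

Theorem 2.2 is stated for cyclic counts because linear counts leak aligned sites. Unless the first and last $(k-1)$-mers of a block coincide, both can be read from its linear counts: they are the only words that occur unequally often as a prefix and as a suffix of a $k$-mer. For linear counts on sequences of polynomial length, we have the following answer for every $g$.

**Corollary 2.3.** *Let $B=1$ and $n=N^s$, where $s$ is a sufficiently large fixed integer, and use linear counts. The least $k$ with $\mathsf S\ge1/2$ is $\Theta(\log^{1/(J-1)}N)$ if $g<g^*/3$, with $J$ as in Theorem 2.1. It is $\Theta(\log N)$ if $g\ge g^*/3$.*

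## 3. Gaussian coordinates for $k$-mer counts

Let $\phi_0=1,\phi_1,\dots,\phi_{L-1}$ be orthonormal in $L^2(\pi)$, with $Q\phi_i=-\lambda_i\phi_i$. For $a\in\{0,\dots,L-1\}^k$ and a $k$-mer $W=w_1\dots w_k$, put
$$\phi_a(W)=\prod_{i=1}^k\phi_{a_i}(w_i),\qquad \lambda_a=\sum_{i=1}^k\lambda_{a_i}.$$
Call $a$ a *pattern* if $a_1\neq0$. Its *weight* is its number of nonzero entries. There are $\binom{k-1}{j-1}(L-1)^j$ patterns of weight $j$, and each has $\lambda_a\ge j$.

Let $X_x$ be the cyclic count vector of one block at leaf $x$. For each pattern $a$, define
$$Y_x^a=\frac1{\sqrt n}\sum_W\phi_a(W)X_x^W.\tag{1}$$

**Proposition 3.1.** *If $n\ge2k$, then $\mathbb E[Y_x^a]=0$, and $\mathbb E[Y_x^aY_y^b]$ equals $e^{-\lambda_ad(x,y)}$ if $a=b$ and $0$ otherwise.*

*Proof.* The mean vanishes because $a_1\ne0$. If $u,v$ are the letters at one site in leaves $x,y$, reversibility gives $\mathbb E[\phi_i(u)\phi_j(v)]=\delta_{ij}e^{-\lambda_id(x,y)}$.

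Expand $Y_x^aY_y^b$ over pairs of windows. The expectation of each term factors over sites, and vanishes unless the two patterns, extended by zeros, place the same index at every site. As $a_1,b_1\neq0$, each window must then contain the first site of the other. Since $n\ge2k$, the windows coincide and $a=b$. Each of the $n$ remaining terms contributes $e^{-\lambda_ad(x,y)}/n$. ∎

By Parseval's identity, this refines the cyclic form of the formula of Allman, Rhodes and Sullivant,
$$\mathbb E\sum_W\frac{(X_x^W-X_y^W)^2}{\pi^W}=2n\big(L^k-(\operatorname{tr}e^{Qd(x,y)})^k\big),\qquad \pi^W=\prod_i\pi^{w_i}.$$
Their distance pools all weights, whereas we will use one weight at a time.

The *Gaussian model* on a tree is the centered Gaussian vector, indexed by the vertices, with covariances $e^{-d(u,v)}$. Along an edge of length $t$, the value is multiplied by $e^{-t}$ and receives independent noise of variance $1-e^{-2t}$.

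Let $G$ consist of independent vectors, one for each block and each pattern $a$, distributed as the leaf values of the Gaussian model with all edge lengths multiplied by $\lambda_a$. By Proposition 3.1, $G$ has the same covariance as $Y$. Let $\mathcal E$ record the first and last $k-1$ letters of each block at each leaf, and take $G$ independent of $\mathcal E$.

**Proposition 3.2.** *There is a constant $C_0$ such that, if $n\ge(BNe^k)^{C_0}$, each of the following can be done by a randomized map that does not depend on the tree, with error at most $1/N$ in total variation.*

*(a) From either the linear or the cyclic counts, simulate $G$.*

*(b) From $G$, simulate the cyclic counts. From $(G,\mathcal E)$, simulate the linear counts.*

The proof is in Appendix A. A central limit theorem alone would not give (b), since a method might exploit the exact integer values of the counts.

## 4. Tree recovery from patterns of one weight

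We need a sample bound for Gaussian models that holds for all tree shapes and loses no logarithmic factor. It is proved in Appendix B.

**Proposition 4.1.** *For any $0<f\le g$, let $K_N$ be $1$, $\log N$ or $N^{\gamma-1}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Given the leaf values in $m\ge CK_N^2\log N$ independent copies of the Gaussian model on $T\in\mathcal T_N$, one can recover the topology of $T$ with probability at least $1-C/N$.*

*Proof of the recovery statements in Theorems 2.1 and 2.2.* By Proposition 3.2(a) we may work with $G$. Keep only the patterns of weight $j$ with entries in $\{0,1\}$. These have $\lambda_a=j$, so they supply
$$m=B\binom{k-1}{j-1}$$
independent copies of a Gaussian model with the true topology and edge lengths in $[jf,jg]$. We apply Proposition 4.1 with $j\gamma$ in place of $\gamma$.

For Theorem 2.1, take $j=\min(J,k)$. Then $j\gamma<1$ and $m\ge Bk^{J-1}/C$, as required.

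For Theorem 2.2(a), the hypothesis implies that either $B$ is a large multiple of $\log N$, or $k\ge2$ and $Bk$ is a large multiple of $\log^3N$. Take $j=1$ in the first case and $j=2$ in the second.

For Theorem 2.2(b), any fixed $j\ge2$ succeeds once $k^{j-1}$ is a large multiple of $N^{2(j\gamma-1)}\log N$. The exponent $2(j\gamma-1)/(j-1)$ equals $4\gamma-2$ at $j=2$, and tends to $2\gamma$ as $j\to\infty$. Some fixed $j$ therefore makes it smaller than $\alpha+\varepsilon$. ∎

## 5. Limits on recovery

We now show that using all the patterns together does no better. Let $H=\lfloor\log_2(N-1)\rfloor$. For $1\le h\le H-3$, put
$$I(h)=\sum_{j=1}^k(Lk)^{j-1}\kappa_j,\qquad
\kappa_j=\begin{cases}1&\text{if }j\gamma<1,\\ h^{-2}&\text{if }j\gamma=1,\\ 4^{-h(j\gamma-1)}&\text{if }j\gamma>1.\end{cases}$$

**Proposition 5.1.** *For long blocks and cyclic counts,*
$$\mathsf S\le C\,\frac{1+B\,I(h)}{H-h}.$$
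*For linear counts the same holds with $I(h)+k$ in place of $I(h)$.*

*Proof.* Form $T_0$ by joining the root of a complete binary tree of height $H$ to any rooted binary tree on the remaining leaves. Give every edge length $g$, and direct edges away from the root of the complete tree. Heights below refer to the complete tree.

There are $\ell=2^{H-h-2}$ vertices of height $h+2$. Below the $i$th of them, exchange two subtrees of height $h$ that are not siblings, and call the result $T_i$. The trees $T_1,\dots,T_\ell$ have distinct topologies. We bound the Kullback–Leibler divergence of the law of $G$ under $T_i$ from its law under $T_0$.

Fix one block and one pattern $a$ of weight $j$, and let $\theta=e^{-\lambda_ag}$. Write $G_v$ for the value of this Gaussian model at a vertex $v$. If $v$ has height $h$, the leaf values below it form a vector $\theta^hG_v\mathbf 1+\zeta_v$, where $\zeta_v$ depends only on the noise on the edges below $v$. By symmetry, $\mathbf1$ is an eigenvector of the covariance of $\zeta_v$. So the deviations of these leaf values from their average are independent of the average and of all other leaves. Their law is the same in every $T_i$, and we may discard them.

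We retain the averages, scaled to variance 1, and the values at leaves outside the complete tree. Before scaling, an average has variance $2^{-h}(1+\sum_{s=1}^h2^{s-1}\theta^{2s})$. Its correlation $\rho$ with $G_v$ therefore satisfies
$$\rho^{-2}=(2\theta^2)^{-h}+\frac12\sum_{s=0}^{h-1}(2\theta^2)^{-s}.$$
Since $\rho\le1$ and $2\theta^2\le2^{1-j\gamma}$, we obtain $\rho^4\le4\kappa_j$.

Let $\Sigma_i$ be the covariance of the retained variables under $T_i$. Each variable is a multiple of the value at a parent vertex, plus its own independent noise of variance at least $1-\theta^2$. Hence all eigenvalues of $\Sigma_i$ are at least $1-e^{-2g}$.

The exchange alters only four distances between vertices of height $h$, and none of their distances to the outside leaves. Thus $\Gamma=\Sigma_i-\Sigma_0$ has eight nonzero entries, each at most $\rho^2$ in absolute value. The sum of the divergences in the two directions is
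$$\frac12\operatorname{tr}\big(\Sigma_0^{-1}\Gamma\,\Sigma_i^{-1}\Gamma\big)\le\frac{4\rho^4}{(1-e^{-2g})^2}\le C\kappa_j.$$
There are at most $L(Lk)^{j-1}$ patterns of weight $j$. Summing over patterns and blocks bounds the divergence for $G$ by $CB\,I(h)$.

At a single site, the probabilities under $T_i$ and $T_0$ of any assignment of letters to all vertices differ in two factors, each an entry of the positive matrix $e^{Qg}$. So each site has divergence at most $C$, and including $\mathcal E$ adds at most $CBk$.

Fano's inequality states that if each of $\ell$ laws has divergence at most $\mathcal K$ from a common law, then any rule for identifying them has average success probability at most $(\mathcal K+\log2)/\log\ell$. Together with Proposition 3.2(b), this proves the claim. ∎

*Proof of the remaining statements in Theorems 2.1 and 2.2.* First take $h=\lfloor H/2\rfloor$ and suppose $k\le\log^3N$. The terms of $I(h)$ with $j\gamma>1$ then form a geometric series whose first term and ratio both tend to zero.

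In Theorem 2.1 we may assume $k\le\log N$, as the bound is otherwise trivial. The terms with $j\le J$ sum to $O(k^{J-1})$. If $(J+1)\gamma=1$, the next term is $O(k^J/h^2)=O(k^{J-1})$. Since $J\ge2$, we get $I(h)+k=O(k^{J-1})$, which proves the bound for both kinds of counts.

In Theorem 2.2(a) we may likewise assume $k\le\log^3N$, and then $I(h)=O(1+k/\log^2N)$.

For Theorem 2.2(b), fix $\delta\in(0,1)$ with $\delta\alpha<\varepsilon$, and take $h=\lfloor(1-\delta)H\rfloor$. For large $N$ we have $Lk\le2^{h\alpha}/2$. The terms with $j\ge2$ form a geometric series with first term $Lk\,2^{-h(4\gamma-2)}\le1/2$ and ratio $Lk\,2^{-2h\gamma}\le1/2$. Hence $I(h)\le2$, and $\mathsf S\le CB/(\delta\log N)\to0$. ∎

*Proof of Corollary 2.3.* If $s\ge2C_0$, the block is long whenever $k\le\log N$. For $g<g^*/3$ we have $J\ge3$, and the claim follows from Theorem 2.1.

Suppose $g\ge g^*/3$. For $k\le\log N$, the calculation above gives $I(\lfloor H/2\rfloor)=O(k)$, so $\mathsf S\le Ck/\log N$.

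For the converse we use the standard argument for sequence assembly (see Dyer, Frieze and Suen, 1994). Revealing letters from left to right shows that two distinct positions start the same $(k-1)$-mer with probability at most $(\max_w\pi^w)^{k-1}$. If $k$ is a large multiple of $s\log N$, then with probability tending to 1 no leaf sequence repeats a $(k-1)$-mer. The $k$-mers of each sequence then chain together in only one way, and determine it.

Cut the recovered sequences into $\lceil N^{2\gamma}\rceil$ blocks. For large $s$ these are long for word length 1. Propositions 3.2(a) and 4.1, applied to their 1-mer counts, recover the topology. ∎

## 6. Conclusions

For long indel-free blocks and edges shorter than $g^*/2$, a word of length $k$ is worth order $k^{J-1}$ blocks. The patterns of weight at most $J$ are an exponentially small fraction of the coordinates of a count vector, yet they attain the optimal order by themselves. This suggests separating $k$-mer distances by weight when deep splits are the target.

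Our constants are not explicit, and the procedure of Appendix B searches over trees, so we make no claim of efficiency. For the polynomial word lengths of Theorem 2.2(b), long blocks are far longer than any genome. That result is best read as a limit on what longer words can achieve. It remains to find an efficient method attaining these bounds, and to determine how an indel process moves the thresholds $g^*/j$.

## Appendix A: Proofs for Section 3

We prove Proposition 3.2. Write $\Pi$ for any positive quantity bounded by $(Ne^k)^C$. Since blocks are independent, it suffices to treat one block with error $\Pi n^{-1/8}$ and then choose $C_0$ large. We write $\approx$ between random variables whose laws are this close in total variation. We may assume $n\ge8k$.

Let $\Sigma$ be the common covariance of $Y$ and $G$. Put $\sigma=n^{-1/8}$, and let $\xi$ be a standard Gaussian vector of the same dimension. Take $\xi$, $G$ and the sequences to be independent.

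**Lemma A.1.** $Y+\sigma\xi\approx G+\sigma\xi$.

*Proof.* For a Borel set $\Omega$, let $F(y)=\operatorname{Prob}(y+\sigma\xi\in\Omega)$. Its third partial derivatives are bounded by $C\sigma^{-3}$. With $Y_t=\sqrt t\,Y+\sqrt{1-t}\,G$, Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb EF(Y_t)=\frac1{2\sqrt t}\mathbb E\langle Y,\nabla F(Y_t)\rangle-\frac12\operatorname{tr}\big(\Sigma\,\mathbb E\nabla^2F(Y_t)\big).\tag{2}$$

Write $Y=\sum_iy_i$ as a sum over windows, so that $\mathbb Ey_i=0$ and $\|y_i\|\le\Pi/\sqrt n$. Let $s_i$ and $s_i'$ be the sums of the $y_j$ with $j$ at cyclic distance less than $k$ and less than $2k$ from $i$, respectively. Then $y_i$ is independent of $Y-s_i$, and $(y_i,s_i)$ is independent of $Y-s_i'$. Taylor's theorem gives
$$\nabla F(Y_t)=\nabla F(Y_t-\sqrt t\,s_i)+\sqrt t\,\nabla^2F(Y_t-\sqrt t\,s_i')\,s_i+O(t\Pi\sigma^{-3}/n).$$
Take the inner product with $y_i$ and then expectations. The first term vanishes and the second factors. Moving the argument of the Hessian back to $Y_t$, we get
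$$\mathbb E\langle y_i,\nabla F(Y_t)\rangle=\sqrt t\operatorname{tr}\big(\mathbb E[s_iy_i^{\mathsf T}]\,\mathbb E\nabla^2F(Y_t)\big)+O(t\Pi\sigma^{-3}n^{-3/2}).$$
Since $\sum_i\mathbb E[s_iy_i^{\mathsf T}]=\Sigma$, the derivative (2) is $O(\Pi\sigma^{-3}n^{-1/2})=O(\Pi n^{-1/8})$. Integrating over $t\in[0,1]$ proves the lemma. ∎

Let $\Lambda$ be the lattice of integer vectors $z=(z^W)$ satisfying
$$\sum_Wz^W=0,\qquad\sum_wz^{uw}=\sum_wz^{wu}\quad\text{for every }(k-1)\text{-mer }u.\tag{3}$$
Any two cyclic count vectors of length-$n$ blocks differ by an element of $\Lambda$. So $X=(X_x)_{x\in[N]}$ lies in a fixed coset of $\Lambda^N$.

**Lemma A.2.** *For $z\in\Lambda^N$, the laws of $(X,\mathcal E)$ and $(X+z,\mathcal E)$ are within $\Pi\|z\|_1/\sqrt n$ in total variation.*

*Proof.* Let $W'$ and $W''$ be the prefix and suffix of $W$ of length $k-1$, and let $1^i$ denote $i$ copies of the letter 1. Let $v_W$ be the change in counts when a segment $W'1^k$ is replaced by $W1^{k-1}$. Only the middle letter of the segment can change. If $\chi(u)$ is the linear count vector of $u1^{k-1}$, then
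$$v_W=\mathbf e_W-\mathbf e_{1^k}+\chi(W'')-\chi(W').$$
By (3), every $z\in\Lambda$ equals $\sum_Wz^Wv_W$. By the triangle inequality, it suffices to bound by $\Pi/\sqrt n$ the effect of adding one $v_W$ at one leaf $x$. We may assume $W$ does not end in 1, since otherwise $v_W=0$.

Choose at least $n/(4k)$ disjoint segments of length $2k-1$ that avoid the sites of $\mathcal E$. Call a segment *free* if it reads $1^{2k-1}$ at the vertex adjacent to $x$, and reads $W'1^k$ or $W1^{k-1}$ at $x$. The number $\nu$ of free segments is binomial, with mean at least $n/\Pi$.

Condition on which segments are free, and on all letters in the tree except the middle letters of the free segments at $x$. Then $X$ is a constant plus $\operatorname{Bin}(\nu,p)\,v_W$ at leaf $x$, with $p$ bounded away from 0 and 1. By unimodality, shifting this binomial by 1 changes its law by its largest atom, which is at most $C/\sqrt{\nu+1}$. Finally,
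$$\mathbb E(\nu+1)^{-1/2}\le\big(\mathbb E(\nu+1)^{-1}\big)^{1/2}\le(\mathbb E\nu)^{-1/2}\le\Pi/\sqrt n.\qquad∎$$

*Proof of Proposition 3.2.* Shifting $\sigma\xi$ by a vector of norm $\Pi/\sqrt n$ changes its law by at most $\Pi/(\sigma\sqrt n)$. So if $Y^\circ$ is obtained from $Y$ by omitting a fixed set of $O(k)$ windows, conditioning on the sequences shows that
$$(Y^\circ+\sigma\xi,\mathcal E)\approx(Y+\sigma\xi,\mathcal E).\tag{4}$$

The noise on the pendant edges makes all eigenvalues of $\Sigma$ at least $1-e^{-2f}$. Conditioning on $\xi$ therefore gives $G+\sigma\xi\approx G$. For part (a), apply formula (1) to the given counts and add $\sigma\xi$. The result is $\approx G$ by Lemma A.1, together with (4) in the linear case.

For part (b), omit the windows that meet the sites of $\mathcal E$, so that $Y^\circ$ is independent of $\mathcal E$. Then (4) and Lemma A.1 give
$$(Y+\sigma\xi,\mathcal E)\approx(G+\sigma\xi,\mathcal E).\tag{5}$$

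Write (1) as $Y=\Phi X$. For $z\in\Lambda$, the conditions (3) show that $\sum_W\phi_a(W)z^W$ vanishes at $a=0$, and is unchanged when a leading zero of $a$ is moved to the end. Each pattern arises in this way from at most $k$ vectors $a$. Parseval's identity in $L^2(\pi^{\otimes k})$ then gives
$$\|z\|^2\le\sum_W\frac{(z^W)^2}{\pi^W}\le kn\,\|\Phi z\|^2.\tag{6}$$

Thus $\Phi$ maps the coset containing $X$ injectively onto a discrete set. For almost every $y$, let $\operatorname{rd}(y)$ be the unique point of the coset whose image is nearest to $y$. Then $\operatorname{rd}(Y+\sigma\xi)=X+z(\xi)$, where $\Phi z(\xi)$ is the point of $\Phi\Lambda^N$ nearest to $\sigma\xi$.

Comparison with the lattice point 0 shows $\|\Phi z(\xi)\|\le2\sigma\|\xi\|$. So (6) gives $\mathbb E\|z(\xi)\|_1\le\Pi\sigma\sqrt n$. Applying Lemma A.2 conditionally on $\xi$, and then (5), yields
$$(X,\mathcal E)\approx(\operatorname{rd}(Y+\sigma\xi),\mathcal E)\approx(\operatorname{rd}(G+\sigma\xi),\mathcal E).$$
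This simulates the cyclic counts. Subtracting the $k-1$ windows that wrap around, which $\mathcal E$ determines, simulates the linear counts. ∎

## Appendix B: Proofs for Section 4

A *clade* of a tree is a component left by deleting an edge, rooted at its end of that edge. The distance between disjoint clades is the distance between their roots. A clade is *common* to two trees if it occurs in both as a rooted leaf-labelled tree, ignoring edge lengths.

**Lemma B.1.** *There is a constant $\Delta=\Delta(f,g)$ with the following property. Let $T,T'\in\mathcal T_N$ have distances $d,d'$. Suppose $|d(A,D)-d'(A,D)|<f$ for all disjoint common clades $A,D$ within distance $\Delta$ in at least one of the trees. Then $T$ and $T'$ have the same topology.*

*Proof.* Put $p=\lfloor3g/f\rfloor$, $q=p+6$ and $\Delta=(2q+3)g$. Suppose the topologies differ.

Distinct maximal common clades $A,D$ are then disjoint. Otherwise, by compatibility of splits, they would together cover all leaves. The clade complementary to $A$ would be a subclade of $D$, hence common, and the topologies would agree.

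Since single leaves are common clades, the maximal ones partition the leaves. Replace each by its root, obtaining binary trees $\bar T,\bar T'$ on the same leaf set. These have different topologies, so they have at least four leaves. By maximality they have no common cherry. Let $c,c'$ be their numbers of cherries, and assume by symmetry that $c\ge c'$.

Let $\{a,b\}$ be a cherry of $\bar T$. Then $d'(a,b)<2g+f\le3g$, so the path from $a$ to $b$ in $\bar T'$ has between 3 and $p$ edges. Choose two clades hanging from distinct vertices of this path. We claim that one of them is *deep*, meaning that all its leaves are at least $q$ edges from its root.

If not, they contain leaves $x,y$ such that all $d'$-distances among $a,b,x,y$ are at most $\Delta$. Taking $x$ to be attached nearer to $a$, we have
$$d'(a,b)+d'(x,y)-d'(a,x)-d'(b,y)\ge2f.$$
The same expression in $d$ is at most $-2f$, because $\{a,b\}$ is a cherry of $\bar T$. This contradicts the hypothesis and proves the claim.

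Root $\bar T'$ at a leaf. Let $\nu_s$ count the non-root vertices whose descendant leaves are all at least $s$ edges away. Then $\nu_{s+1}\le\nu_s/2$. Also $\nu_2\le c'$, since a rooted binary tree has fewer vertices with two internal children than with two leaf children. Hence $\nu_{q-1}\le2^{3-q}c'$.

One of the two child clades of the deep clade avoids the root leaf. Its root is counted by $\nu_{q-1}$ and lies within $p+1$ edges of $a$. A ball of that radius has fewer than $3\cdot2^{p+1}$ vertices, and the cherries of $\bar T$ are disjoint. So
$$c\le3\cdot2^{p+1}\cdot2^{3-q}c'=\tfrac34c',$$
contradicting $c\ge c'>0$. ∎

Let $Z_v\in\mathbb R^m$ list the values at a vertex $v$ in the $m$ copies of the Gaussian model, and put $U_v=Z_v/\|Z_v\|$. For any rooted binary tree $A$ on a subset of the leaves, define a vector $V_A$ from the data as follows. If $A$ is a leaf $x$, let $V_A=U_x$. If $A$ has child clades $A_1,A_2$, let
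$$V_A=\frac{V_{A_1}+V_{A_2}}{\|V_{A_1}+V_{A_2}\|},$$
with $0/0=0$.

Given $K\ge1$ and $\delta>0$, say that a tree in $\mathcal T_N$ *fits* the data if there are numbers $r_A\in[K^{-1/2},1]$, indexed by its clades and equal to 1 at its leaves, such that
$$\big|\langle V_A,V_D\rangle-r_Ar_De^{-d(A,D)}\big|\le3\delta/K\quad\text{for all disjoint clades }A,D.\tag{7}$$

**Lemma B.2.** *One can choose $K=O(K_N)$ so that the following holds for every sufficiently small fixed $\delta$. If $m$ is at least a sufficiently large multiple of $K^2\log N$, the true tree fits with probability at least $1-C/N$.*

*Proof.* Let $\eta=\delta/K$, so that $m\eta^2$ is a large multiple of $\log N$. Bernstein's inequality for products of Gaussians shows that, with probability $1-O(1/N)$,
$$|\langle U_u,U_v\rangle-e^{-d(u,v)}|\le\eta\quad\text{for all vertices }u,v.\tag{8}$$

For a clade $A$ of the true tree, write $U_A$ for the unit vector at its root. Put
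$$r_A=\langle V_A,U_A\rangle,\qquad R_A=V_A-r_AU_A.$$
Let $\mathcal F_A$ be generated by the vectors $Z_v$ at the root of $A$ and outside $A$, together with all inner products among the vectors $Z_v$ in $A$.

Given the vectors at the root and outside, the law of those in $A$ is invariant under orthogonal maps fixing $U_A$. Such maps preserve inner products and commute with the construction of $R_A$. So, given $\mathcal F_A$, the vector $R_A$ has a rotation-invariant law in $U_A^\perp$, and norm at most 1. The standard bound for spherical caps gives
$$\operatorname{Prob}\big(|\langle R_A,V\rangle|>s\mid\mathcal F_A\big)\le2e^{-(m-1)s^2/2}\tag{9}$$
for every $\mathcal F_A$-measurable $V$ with $\|V\|\le1$.

There are fewer than $4N$ clades. With probability $1-O(1/N)$, we therefore have $|\langle R_A,V\rangle|\le\eta$ whenever $V=U_v$ with $v$ outside $A$, or $V=V_D$ with $D$ a clade disjoint from $A$. Since
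$$\langle V_A,V_D\rangle=\langle R_A,V_D\rangle+r_A\langle U_A,R_D\rangle+r_Ar_D\langle U_A,U_D\rangle,$$
this and (8) give (7). It remains to bound $r_A$ from below.

We first control the errors that accumulate within a clade. Let $\omega_A=|\langle R_A,U_v\rangle|\le\eta$, where $v$ is the vertex outside $A$ adjacent to its root. Fix $A$, and give a subclade $D$ the weight $w_D=2^{-i}$ if its root is $i$ edges below that of $A$. The sum of $w_D$ over proper subclades equals its sum over non-leaf subclades, including $A$. Both equal the mean length of a random downward path that chooses each child with probability $1/2$. This mean is the entropy in bits of the leaf reached, so it is at most $\log_2N$.

List the proper subclades in order of increasing size. Every earlier $\omega_{D'}$ is $\mathcal F_D$-measurable, because $D'$ is either a proper subclade of $D$ or disjoint from it. By (9) and Jensen's inequality,
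$$\mathbb E\big[\exp(w_D\sqrt m\,\omega_D)\mid\mathcal F_D\big]\le e^{Cw_D}.$$
Successive conditioning, Markov's inequality and a union bound over $A$ now show that, with probability $1-O(1/N)$, every clade $A$ satisfies
$$\sum_{D\subsetneq A}w_D\,\omega_D\le \frac{C\log N}{\sqrt m}.\tag{10}$$

Assume all these events. We prove $r_A\ge K^{-1/2}$ by induction on the size of $A$, starting from $r_A=1$ at the leaves. Let $A_1,A_2$ be the child clades of $A$, attached by edges of lengths $t_1,t_2$. Put $x_i=r_{A_i}e^{-t_i}$ and $x=\sqrt{x_1x_2}\ge e^{-g}K^{-1/2}$. By (8), (7) and the inequality $x_1+x_2\ge2x$,
$$\langle V_{A_1}+V_{A_2},U_A\rangle\ge2x(1-e^g\eta)-\omega_{A_1}-\omega_{A_2},$$
$$\|V_{A_1}+V_{A_2}\|^2\le2(1+x^2)(1+3\eta).$$
Let $\beta=e^{2g}/2=2^{\gamma-1}$. For small $\delta$ it follows that $r_A>0$ and
$$r_A^{-2}\le e^{\epsilon_A}\Big(\frac12+\frac{\beta}{r_{A_1}r_{A_2}}\Big),\qquad\epsilon_A=C\big(\eta+\sqrt K(\omega_{A_1}+\omega_{A_2})\big)\le3C\delta.\tag{11}$$

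If $\gamma<1$, take $K=1/(1-\beta)$. Then (11) gives $r_A^{-2}\le e^{3C\delta}(K-\tfrac12)$, which is at most $K$ for small $\delta$.

If $\gamma\ge1$, let $b=\log_2N$ when $\gamma=1$, and $b=1/(2\beta-2)$ when $\gamma>1$. Put $\beta'=1+1/(2b)\ge\beta$, and take
$$K=e(1+b)(\beta')^{\log_2N}.$$
In both cases $K=\Theta(K_N)$, and $K\ge(\log N)/C$. With $\psi_A=\log(r_A^{-2}+b)$, inequality (11) and Cauchy–Schwarz give
$$\psi_A\le\epsilon_A+\log\beta'+\tfrac12(\psi_{A_1}+\psi_{A_2}).$$
By the inductive hypothesis, the same holds at every non-leaf subclade $D$ of $A$. Iterating,
$$\psi_A\le\log(1+b)+(\log_2N)\log\beta'+\sum_Dw_D\epsilon_D.$$
By (10), the last sum is at most $C(\delta/K+\sqrt{K/m})\log N$. This is at most 1 when $\delta$ is small and $m$ is a large multiple of $K^2\log N$. Hence $r_A^{-2}\le K$, completing the induction. ∎

*Proof of Proposition 4.1.* Return the topology of any tree that fits. By Lemma B.2, it suffices to show that two fitting trees $T,T'$ have the same topology when $\delta$ is small.

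Let $A,D$ be disjoint common clades with, say, $d(A,D)\le\Delta$. Let $A_1,A_2$ be the child clades of $A$, or both equal to $A$ if it is a leaf. Define $D_1,D_2$ in the same way. Write $\tau(E,F)=r_Er_Fe^{-d(E,F)}$ for the values predicted by $T$, and $\tau'$ for those predicted by $T'$. Then
$$e^{-2d(A,D)}=\frac{\tau(A_1,D_1)\,\tau(A_2,D_2)}{\tau(A_1,A_2)\,\tau(D_1,D_2)},$$
and the same identity holds for $d'$ and $\tau'$.

Each of these four values of $\tau$ is at least $e^{-\Delta-2g}/K$. Each differs from the corresponding $\tau'$ by at most $6\delta/K$, either by (7) or because both equal 1 for a leaf paired with itself. So each ratio $\tau'/\tau$ is within $6\delta e^{\Delta+2g}$ of 1. For $\delta$ small in terms of $f$ and $g$, this gives $|d(A,D)-d'(A,D)|<f$. Lemma B.1 now shows that the topologies agree. ∎
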